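# Exact Minimax Rates and an Entropy Threshold for Multi-Task Learning with a Pseudo Exponential Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately $J$ binary classification tasks, with $n$ examples each, determine the shared part of their discriminant functions. Each task also has its own arbitrary intercept and coefficients on $k$ continuous features. For $k=1$ and every fixed $n$, the minimax error has exact order $J^{-(M-1)/(2M+n-3)}$, where $M=\binom{n}{\lfloor n/2\rfloor}$; a logarithmic factor remains only for $n=3$. For every $k$, the error exceeds $J^{-1/2}$ by a factor whose logarithm is $2^{-n/k}\log J$, up to powers of $n$, and this holds for growing $n$ as well. Finally, the Cramér–Rao bound becomes attainable abruptly, when the Shannon entropy of the labels of one task passes $k\log\log J$. One estimator, built from the un-normalized model, gives all three upper bounds.

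**Keywords:** multi-task learning; pseudo model; un-normalized model; incidental parameters; minimax rate

## 1. Introduction

Multi-task learning rests on the hope that many small datasets can replace one large dataset, as far as their shared structure is concerned. Takenouchi, Komori and Eguchi [1] pursued this hope for binary classification with the pseudo model $\exp(F(x)y)$. They showed that the Itakura–Saito (IS) distance fits this model consistently, and they coupled the tasks by an IS penalty. Their work leaves open how many examples each task must contribute. Later optimality results concern, for example, tasks large enough to be fitted individually [2] or inputs with a fixed Gaussian distribution [3].

Without such assumptions, the question is an incidental parameter problem [4]. If only the intercept varies, conditioning solves it with two examples per task [5,6]. Conditioning extends to task-specific features whose values satisfy a linear relation with coefficients in $\{-1,0,1\}$ [7]. A continuous feature almost surely satisfies none, and the sufficient statistic then determines every label. One remedy matches nearly equal inputs, at a nonparametric rate [8]. Another corrects the bias [9–12]; a correction of order $q$ gives valid inference when $J=o(n^q)$ [12]. These works do not determine the optimal error.

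In this paper, we firstly find the minimax rate for every fixed $n$ when each task has its own intercept and one slope of its own (Theorem 7). Secondly, for any number $k$ of such slopes, we show that the gap between the minimax exponent and $1/2$ is $2^{-n/k}$ up to powers of $n$ (Theorem 8). Thirdly, we locate the sharp threshold for full efficiency (Theorem 9). All three results come from one question: how well can a polynomial in the task-specific sufficient statistic reproduce the shared sufficient statistic?

Section 2 gives the settings. Section 3 reduces upper and lower bounds to that question and answers it. Section 4 states the main theorems, and Section 5 evaluates the rates in an example. The proofs are in the Appendix.

## 2. Settings

Fix $p,k\ge1$. An input is $x=(w,z)\in[-1,1]^p\times[-1,1]^k$, a label is $y\in\{\pm1\}$, and $\zeta=(1,z)$. The pseudo model is $q_F(y|x)=\exp(F(x)y)$, and its normalized version is $\bar q_F=q_F/(2\cosh F)$. Task $j\in\{1,\dots,J\}$ has the discriminant function

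$$F_j(x)=\beta^\top w+\alpha_j^\top\zeta,\qquad \beta\in\mathcal B,\quad\alpha_j\in\mathcal A. \tag{1}$$

The known sets $\mathcal B$ and $\mathcal A$ are compact and convex with nonempty interior. Put $A=\max_{\mathcal A}\|\alpha\|_1$.

Each task has $n\ge2$ examples. All inputs are independent, with a density $r$ that is positive and Lipschitz on the closed cube. Given the array $\mathbf X$ of inputs, the labels are independent and follow $\bar q_{F_j}$. The minimax error for the shared coefficients is

$$\mathcal E(J,n)=\inf\Big\{\delta:\ \mathrm E_{\mathbf X}\sup_{\beta,\alpha_1,\dots,\alpha_J}\Pr\big(\|\hat\beta-\beta\|>\delta\mid\mathbf X\big)\le\tfrac14\ \text{ for some estimator }\hat\beta\Big\}. \tag{2}$$

Thus the task-specific coefficients may depend on the inputs, as is usual for fixed effects [6,7]. Our lower bounds use two fixed values of $\beta$ and let the law of $\alpha_j$ depend only on the inputs of task $j$. Since examples can be discarded, $\mathcal E$ is nonincreasing in $n$.

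For one task, with inputs $X=(x_1,\dots,x_n)$ and label vector $y\in\{\pm1\}^n$, write

$$W(y)=\sum_t y_tw_t,\qquad S(y)=(N(y),Z(y))=\Big(\sum_ty_t,\ \sum_ty_tz_t\Big).$$

The law of $y$ is $P_{\beta,\alpha}(y)\propto\exp(\beta^\top W+\alpha^\top S)$. A *slice* is a level set of $N$. The *central slice* consists of the $M=\binom n{\lfloor n/2\rfloor}$ vectors with $\lfloor n/2\rfloor$ positive labels.

Limits are taken as $J\to\infty$. A statement holds *uniformly* if there are sets of arrays $\mathbf X$, of probability tending to one, such that it holds conditionally along every sequence of arrays from these sets and every sequence of parameters. Positive constants $c,C$ may change from line to line. They depend on $p,k,r,\mathcal A,\mathcal B$ and on quantities declared fixed. For a polynomial $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients.

## 3. Polynomials and the Pseudo Model

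### 3.1. Estimation of the Shared Coefficients

The IS estimating function $y/q_F(y|x)$ is unbiased because the true probability divided by the pseudo model does not depend on $y$ [1]. We divide by the shared factor only. What remains is proportional to $e^{\alpha^\top S}$, which we annihilate approximately for all $\alpha$ at once. This is a localized form of the projected score [13] and of functional differencing [10,14]. It needs neither an estimate of $\alpha_j$ nor a prior for it.

Partition $\{\pm1\}^n$ into *cells* on which $N$ is constant and $Z$ has diameter at most $\rho$ in the maximum norm. Given an integer $D\ge1$, a *cellwise polynomial* is a function that on each cell is a polynomial in $Z$ of degree less than $D$. For $b\in\mathcal B$, let $m(y)\in\mathbb R^p$ be the residual of $W$ after least squares regression on the cellwise polynomials, with weights $e^{b^\top W(y)}$. Define

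$$\psi(y;\beta)=m(y)\,e^{(b-\beta)^\top W(y)}. \tag{3}$$

**Proposition 1.** *If $A\rho\le1$ and $n\|b-\beta\|_1\le1$, then $\|\mathrm E_{\beta,\alpha}\psi(y;\beta)\|\le Cn(A\rho)^D$ for every $\alpha\in\mathcal A$.*

**Proof.** See Appendix A. □

The estimator $\hat\beta$ is computed as follows.

1. Put $J_0=\lceil\sqrt J\rceil$ and $h_0=J_0^{-1/(k+2)}$. Among the first $J_0$ tasks, take those with $\|z_1-z_2\|_\infty\le h_0$. Let $b\in\mathcal B$ minimize their total exponential loss $\sum\mathbf 1(y_1\ne y_2)\exp(-y_1b^\top(w_1-w_2))$. This adapts the matching idea of [8].
2. Using only the inputs, choose a set $\mathcal J$ of the remaining tasks and their cells. Form $\Psi(\beta')=\sum_{j\in\mathcal J}\psi_j(\beta')$ and $\hat\Gamma=\sum_{j\in\mathcal J}m_jW_j^\top$ at the observed labels.
3. Starting from $b$, apply $\beta'\mapsto\beta'+\hat\Gamma^{-1}\Psi(\beta')$ a total of $\lceil\log J\rceil$ times and output the result. If $\hat\Gamma$ is singular, output $b$.

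Its accuracy is governed by $\Gamma=\sum_{j\in\mathcal J}\Gamma_j$, where the symmetric matrix $\Gamma_j$ is defined by

$$u^\top\Gamma_ju=\min_{g\text{ cellwise polynomial}}\mathrm E_{\beta,\alpha_j}(u^\top W_j-g)^2. \tag{4}$$

**Proposition 2.** *Fix $K$ and let $n\le K\log\log J$. Suppose that, uniformly, $|\mathcal J|\ge J^c$, $\mu:=n(A\rho)^D\le J^{-c}$ and $\Gamma\succeq\gamma|\mathcal J|\,\mathrm{Id}$, where $\gamma\ge e^{-Cn}$ and $\rho n^2=o(\gamma)$. Then, uniformly,*

$$\hat\beta-\beta=\Gamma^{-1/2}\xi_J+O_P(\mu/\gamma),\qquad \xi_J\Rightarrow\mathcal N(0,\mathrm{Id}).$$

**Proof.** See Appendix B. □

### 3.2. What the Task-Specific Coefficients Can Hide

Conversely, the part of $W$ that a polynomial in $S$ explains can be absorbed by the $\alpha_j$. The argument combines the mixture constructions of [15] with the use of polynomial approximation in minimax lower bounds [16].

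Fix an interior point $(\beta_0,\alpha_0)$ of $\mathcal B\times\mathcal A$, with law $P_0$ and expectation $\mathrm E_0$. Let $W^{(1)}$ be the first coordinate of $W$.

**Proposition 3.** *There are constants $c_1,C_1$ with the following property. For each $X$, let $g_X$ be a polynomial in $S$ of degree at most $D$, and put $\Lambda_X=(C_1nD)^D\|g_X\|_1$.*

*(a) We have $\mathcal E(J,n)\ge\delta/2$ whenever $\delta\le c_1/n$ and*

$$J\,\mathrm E_X\big[\delta^2\,\mathrm E_0(W^{(1)}-g_X)^2+n^4\delta^4(1+\Lambda_X^2)\big]\le c_1. \tag{5}$$

*(b) Suppose that, almost surely, $g_X(S(y))=W^{(1)}(y)$ for all $y$. Suppose also that $\Pr(\Lambda_X>t)\le Bt^{-\theta}$ for $1\le t\le J$, where $0<\theta\le1$ and $1\le B\le\sqrt J/n^4$. Then $\mathcal E(J,n)\ge c\,(n^4BJ)^{-1/(2+\theta)}$ for large $J$.*

**Proof.** See Appendix C. □

### 3.3. Recovering the Labels by Polynomials

For $k=1$, Lagrange's formula interpolates on each slice. Its denominators are $f_y=\prod_{y'}|Z(y)-Z(y')|$, where $y'$ runs over the other points of the slice of $y$.

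**Lemma 4.** *Let $k=1$, fix $n$, and put $\theta_n=(n-1)/(M-1)$. Then $\Pr(f_y<1/t)\le Ct^{-\theta_n}$ for $t\ge1$, with an additional factor $\log(2t)$ if $n=3$.*

**Proof.** See Appendix D. □

For $k\ge2$, a product of linear factors has degree about $2^n$, which is too large. Cramer's rule lowers the degree in $Z$ to about $2^{n/k}$, but its denominator has an even larger degree in the inputs. The next lemma controls both degrees.

**Lemma 5.** *There is an integer $D^*\le Cn2^{n/k}$ with the following property. For each $y$ there is an integer polynomial $\Phi_y(U;z_1,\dots,z_n)$, with $U\in\mathbb R^k$, of total degree at most $D^*$ and with $\|\Phi_y\|_1\le e^{CD^*}$, such that $\Phi_y(Z(y');z_1,\dots,z_n)$ is the zero polynomial exactly when $y'\ne y$.*

**Proof.** See Appendix E. □

For approximate recovery, only typical label vectors matter. With $F=\beta^\top w+\alpha^\top\zeta$, define

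$$H(\beta,\alpha)=-\int r(x)\sum_y\bar q_F(y|x)\log\bar q_F(y|x)\,dx,\qquad H_*=\min_{\mathcal B\times\mathcal A}H\in(0,\log2).$$

Let $I(\beta,\alpha)$ be the efficient Fisher information for $\beta$ in one example:

$$u^\top I(\beta,\alpha)u=\min_{a\in\mathbb R^{k+1}}\int r(x)\,\frac{(u^\top w-a^\top\zeta)^2}{\cosh^2F(x)}\,dx.$$

It is Lipschitz in the parameters, and $I\succeq c\,\mathrm{Id}$. Below a degree set by the entropy, polynomials explain essentially no more of $W$ than affine functions do.

**Lemma 6.** *Fix $\eta>0$ and let $2\le D\le e^{n(H_*-3\eta)/k}$. Define the cells by the value of $N$ and the cube of the grid $n^{-2}\mathbb Z^k$ containing $Z$. For large $n$, with probability at least $1-n^{-2}$ over the inputs of task $j$,*

$$\Gamma_j=nI(\beta,\alpha_j)+O(n^{2/3})\quad\text{for all }(\beta,\alpha_j)\in\mathcal B\times\mathcal A.$$

**Proof.** See Appendix F. □

## 4. Application to Multi-Task Learning

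There are two ways to run Step 2 of the estimator.

Case 1: The tasks are small. We keep the rare tasks whose $z_t$ are close together, and the cells are the slices.

Case 2: The tasks are larger. We keep all of them and use the cells of Lemma 6.

### 4.1. Case 1

**Theorem 7.** *Let $k=1$ and fix $n\ge2$. If $n\ne3$, then*

$$\mathcal E(J,n)\asymp J^{-\frac{M-1}{2M+n-3}},\qquad M=\binom n{\lfloor n/2\rfloor}. \tag{6}$$

*If $n=3$, then $c\,(J\log J)^{-1/3}\le\mathcal E(J,3)\le CJ^{-1/3}$ for large $J$.*

**Theorem 8.** *Fix $k\ge1$ and $K$. For large $J$ and all $2\le n\le K\log\log J$,*

$$\frac cn\,2^{-n/k}\log J-Cn\ \le\ \log\big(\sqrt J\,\mathcal E(J,n)\big)\ \le\ Cn^3\,2^{-n/k}\log J+Cn^2. \tag{7}$$

**Proof of Theorems 7 and 8.** See Appendix G. □

**Remark 1.** *In linear regression, $k+2$ examples per task give the rate $J^{-1/2}$, because the task-specific part can be projected out. With binary labels, no fixed $n$ does so. Each further $k$ examples roughly halve the gap in the exponent.*

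### 4.2. Case 2

Let $\mathcal I=n\sum_jI(\beta,\alpha_j)$. Its inverse is the Cramér–Rao bound for $\beta$ when $\alpha_1,\dots,\alpha_J$ are unknown constants. Put

$$n^*=\frac{k\log\log J}{H_*}. \tag{8}$$

**Theorem 9.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $n\le(1-\varepsilon)n^*$, then $\mathcal E(J,n)\ge J^{-1/2}(\log J)^c$ for large $J$.*

*(b) If $n\ge(1+\varepsilon)n^*$, there is an estimator with $\mathcal I^{1/2}(\hat\beta-\beta)\Rightarrow\mathcal N(0,\mathrm{Id})$ uniformly.*

**Proof.** See Appendix H. □

**Remark 2.** *Just below $n^*$, a whole task is worth a vanishing fraction of one example. Just above it, all $n$ examples are used efficiently. Noisier labels lower the threshold, because they are harder to recover from $S$.*

### 4.3. Comparison of the Regimes

Let $n\sim a\,k\log_2\log J$ with $a>0$ fixed. Substitution in Theorems 8 and 9 gives three regimes.

| Range of $a$ | $\sqrt J\,\mathcal E(J,n)$ |
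|---|---|
| $a<1$ | $\exp\{(\log J)^{1-a+o(1)}\}$ |
| $1<a<(\log2)/H_*$ | between $(\log J)^c$ and $(\log J)^{C\log\log J}$ |
| $a>(\log2)/H_*$ | $O(n^{-1/2})$, and the Cramér–Rao bound is attained |

Informally, $J$ tasks can hide a polynomial of degree about $\log J$, which has about $(\log J)^k$ coefficients. The first transition occurs when this number equals the number $2^n$ of all label vectors. The second occurs when it equals the number $e^{nH_*}$ of typical ones.

## 5. Example

The first synthetic dataset of [1] has uniform inputs on $[-1,1]^2$ and discriminant functions $(1+c_{j,2})(x_1-c_{j,1})-x_2$. These have the form (1) with $p=k=1$, $w=x_2$ and $z=x_1$. Suppose that the labels follow $\bar q_{F_j}$ and that the task-specific coefficients are treated as in (2). Theorem 7 then gives the following minimax exponents.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
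| Exponent | 1/3 | 1/3 | 5/13 | 9/22 | 19/43 | 17/37 | 69/145 | 251/511 |

The exponent $1/3$ of pair matching is therefore optimal for two or three examples per task, and for no larger number.

## 6. Conclusions

We related the learning of a shared discriminant function to polynomial recovery of the labels from the task-specific sufficient statistic. This gave the exact rate for one task-specific slope, the decay of the gap in the exponent for any number of slopes, and the sharp threshold for efficiency. We have not determined the exact exponent for $k\ge2$, the logarithmic factor for $n=3$, or the exact order in the middle regime of Section 4.3. The results are asymptotic, and we make no claim about numerical performance at moderate $J$.

## Appendix

### A. Proof of Proposition 1

Fix a cell and a point $y^0$ in it, and put $v(y)=\alpha^\top(S(y)-S(y^0))$. On the cell, $v$ is affine in $Z$, $|v|\le A\rho\le1$, and

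$$P_{\beta,\alpha}(y)\psi(y;\beta)=c_0\,m(y)e^{b^\top W(y)}e^{v(y)},$$

where $c_0$ does not depend on $y$. When we sum over the cell, the normal equations let us subtract from $e^v$ its Taylor polynomial of degree $D-1$. The remainder is at most $e(A\rho)^D$ in absolute value.

Each coordinate of $m$ has weighted mean square at most $n^2$ on the cell, hence weighted mean absolute value at most $n$. Also $c_0e^{b^\top W}\le e^2P_{\beta,\alpha}$. Summing over cells bounds each coordinate of the expectation by $e^3n(A\rho)^D$. □

### B. Proof of Proposition 2

*The initial value.* With probability tending to one, the number $J_1$ of tasks used in Step 1 is of order $J_0h_0^k=h_0^{-2}$, and the sum of $(w_1-w_2)(w_1-w_2)^\top$ over them is at least $cJ_1\mathrm{Id}$. Fix such inputs. Since $\Pr(y_1\ne y_2)\ge c$, Chebyshev's inequality shows that, with probability tending to one, the loss is $cJ_1$-strongly convex on $\mathcal B$.

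The probability of $(y_1,y_2)=(y,-y)$ is proportional to $e^{y\beta^\top(w_1-w_2)}(1+O(h_0))$. Each term of the gradient at $\beta$ is therefore bounded and has mean $O(h_0)$. Hence $\|b-\beta\|=O_P(h_0+J_1^{-1/2})=O_P(h_0)$.

Put $\kappa=e^{-\sqrt{\log J}}$, so that $e^{Cn}\kappa\to0$ and $J^{-c}=o(\kappa)$ for all $c,C$. We condition on $b$ and may assume $\|b-\beta\|\le\kappa$.

*Moments.* Let $Q_j$ give each cell its true probability and be proportional to $e^{b^\top W}$ within cells. The normal equations give $\mathrm E_{Q_j}mW^\top=\mathrm E_{Q_j}mm^\top$, and this matrix is (4) computed under $Q_j$. Both $P_{\beta,\alpha_j}/Q_j$ and $e^{(b-\beta)^\top W}$ are $1+O(\rho+n\kappa)$. Under the true law, $\mathrm E\,m_jW_j^\top$ and $\mathrm E\,\psi_j\psi_j^\top$ therefore both equal

$$\Gamma_j+O((\rho+n\kappa)n^2)=\Gamma_j+o(\gamma).$$

Also $\|m_j\|\le e^{Cn}$ pointwise, since $Q_j(y)\ge e^{-Cn}$.

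Chebyshev's inequality gives $\hat\Gamma=\Gamma+o_P(\gamma|\mathcal J|)$. By Proposition 1, $\Psi(\beta)$ has mean $O(\mu|\mathcal J|)$. Its covariance is $\Gamma+o(\gamma|\mathcal J|)$, and its independent terms are bounded by $e^{Cn}=o(\sqrt{\gamma|\mathcal J|})$. By Lindeberg's theorem, $v=\hat\Gamma^{-1}\Psi(\beta)$ has the form claimed for $\hat\beta-\beta$. In particular, $\|v\|=o_P(\kappa)$.

*The iteration.* On the ball of radius $\kappa$ about $\beta$, the derivative of $\Psi$ is $-\hat\Gamma+O(e^{Cn}\kappa|\mathcal J|)$. One step thus maps $\beta'$ to $\beta+v+O(e^{Cn}\kappa\|\beta'-\beta\|)$. The iterates stay in the ball, and

$$\hat\beta-\beta=v+O(e^{Cn}\kappa\|v\|+J^{-2}).$$

The last term is absorbed in the claimed form, because $\Gamma$ has condition number at most $e^{Cn}$ and norm at most $Cn^2J$. □

### C. Proof of Proposition 3

(a) Choose $\ell\in(0,1]$ with $\alpha_0+[0,\ell]^{k+1}\subset\mathcal A$. Put $\lambda=\ell/(nD)$ and $C_1=2/\ell$. For a measure $\nu$, write $\hat\nu(S)=\int e^{a^\top S}d\nu(a)$. Let $\pi$ be the law on $\mathbb R^{k+1}$ whose independent coordinates are sums of $D$ independent uniform variables on $[0,\lambda]$. Then

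$$\hat\pi(S)=\prod_i\Big(\frac{e^{\lambda S_i}-1}{\lambda S_i}\Big)^D.$$

Multiplication by $S_i$ replaces one uniform factor by a signed measure on $\{0,\lambda\}$ of total variation $2/\lambda$. Hence $g_X\hat\pi=\hat\nu_+-\hat\nu_-$ for positive measures $\nu_\pm$ on $[0,\ell/n]^{k+1}$ of mass at most $\Lambda_X$. On that cube, $|a^\top S|\le k+1$.

Write $W$ for $W^{(1)}$, and define the un-normalized measures

$$R=P_0(\hat\pi+\delta\hat\nu_+),\qquad R'=P_0e^{\delta W}(\hat\pi+\delta\hat\nu_-).$$

After normalization, they are mixtures over $\alpha\in\mathcal A$ of $P_{\beta_0,\alpha}$ and of $P_{\beta_0+\delta e_1,\alpha}$, respectively. Moreover,

$$\frac{R'-R}{P_0}=\delta\hat\pi\,(W-g_X)+\hat\pi\,(e^{\delta W}-1-\delta W)+\delta\hat\nu_-(e^{\delta W}-1).$$

We have $R\ge cP_0$ and $\sum(\sqrt R-\sqrt{R'})^2\le\sum(R-R')^2/R$. Normalization increases $\|\sqrt R-\sqrt{R'}\|$ by a factor of at most $2/\|\sqrt R\|\le C$. The squared Hellinger distance between the mixtures is therefore at most $C$ times the bracket in (5).

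Use these mixtures independently for all tasks. Squared Hellinger distance is subadditive over products, and total variation is at most the Hellinger distance. For small $c_1$, the expected total variation distance is thus below $1/2$, and $\beta_0+\delta e_1\in\mathcal B$. The two values of $\beta$ are $\delta$ apart. For any radius below $\delta/2$, the average error probability of every estimator then exceeds $1/4$.

(b) Take $\delta=c(n^4BJ)^{-1/(2+\theta)}$, so that $1/J\le\delta\le c_1/n$ for large $J$. Replace $g_X$ by zero when $\Lambda_X>1/\delta$. Integrating the tail bound gives $\mathrm E[\Lambda_X^2;\Lambda_X\le1/\delta]\le1+2B\delta^{\theta-2}$. The left side of (5) is at most $Cn^4BJ\delta^{2+\theta}$, and (a) applies. □

### D. Proof of Lemma 4

Slices with one point are trivial. Otherwise, up to relabeling and constants, $f_y$ is $|z_1-z_2|$ for $n=2$ and $|z_1-z_2||z_1-z_3|$ for $n=3$. Direct integration settles these cases.

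Let $n\ge4$, so that $\theta_n<1$. By a change of sign, assume that $y$ has $l$ positive entries, with $1\le l\le n/2$. Let $\mathcal V$ be the set of vectors $y-y'$, where $y'\ne y$ lies in the same slice. They belong to the hyperplane of zero-sum vectors, and no two are parallel. As for complex hyperplane arrangements [17], the exponent is governed by ratios of rank to cardinality.

*Claim: every nonempty $\mathcal Y\subset\mathcal V$ of rank below $n-1$ has $\operatorname{rank}\mathcal Y/|\mathcal Y|>\theta_n$.*

Suppose not. Sets of rank $n-1$ have ratio at least $\theta_n$. The smallest ratio $\theta^*\le\theta_n$ is therefore attained by a set $\mathcal Y$ of lower rank, which we take minimal under inclusion. Since $\theta^*<1$, its rank is at least two.

The function $\operatorname{rank}(\cdot)-\theta^*|\cdot|$ is nonnegative and submodular, so its zero sets are closed under union and intersection. Let $\sigma$ be a transposition of coordinates that fixes $y$. If $\sigma\mathcal Y\ne\mathcal Y$, minimality makes the two sets disjoint. The rank of their union is then the sum of their ranks, so their spans meet only in zero. This is impossible: $\sigma$ fixes a hyperplane pointwise, and that hyperplane meets the span of $\mathcal Y$ nontrivially.

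Thus $\mathcal Y$ is a union of orbits $O_i$, $1\le i\le l$, where $O_i$ corresponds to changing $i$ positive and $i$ negative entries of $y$. For $i<l$, the span of $O_i$ contains all zero-sum vectors supported on either sign block, and a vector with nonzero block sums. Its rank is $n-1$. Hence $\mathcal Y=O_l$. For $l=n/2$ this is a single vector, which is excluded. For $l<n/2$ its rank is $n-l$, and its ratio is

$$\frac{n-l}{\binom{n-l}l}=\frac l{\binom{n-l-1}{l-1}}\ge\frac l{\binom{n-2}{l-1}}=\frac{n-1}{\binom{n-1}l}>\theta_n,$$

because $\binom{n-1}l<M-1$ for $n\ge4$. This contradiction proves the claim. Let $\theta'>\theta_n$ be the smallest ratio among the sets in the claim.

*Integration.* Consider a nonzero point of the zero-sum hyperplane. The linear factors of $f_y$ that vanish there have rank below $n-1$, and the others are bounded away from zero nearby. At a nearby point, order the absolute values of the former as $d_1\le d_2\le\dots\le1$, and select a basis greedily in this order. The first $i$ factors contain at least $\theta'i$ basis elements. Summation by parts applied to $-\log d_i$ gives

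$$\prod_id_i^{-\theta_n}\le\prod_{i\in\text{basis}}d_i^{-\theta_n/\theta'}.$$

For each of the finitely many bases, the right side is locally integrable. By homogeneity, $f_y^{-\theta_n}$ is integrable on the unit sphere of the hyperplane.

Finally, $f_y$ depends only on the projection of $(z_1,\dots,z_n)$ onto the hyperplane, which has bounded density and bounded support. It is homogeneous of some degree $d\le M-1$, and $(n-1)/d\ge\theta_n$. Polar coordinates give

$$\Pr(f_y<1/t)\le C\int\min\{1,(tf_y(\omega))^{-(n-1)/d}\}\,d\omega\le Ct^{-\theta_n}.\qquad\square$$

### E. Proof of Lemma 5

We use the pigeonhole argument of Siegel's lemma [18], with a count of ranks to ensure nonvanishing. Regard the $nk$ entries of $z=(z_1,\dots,z_n)$ as indeterminates, and work over the field $\mathbb K=\mathbb Q(z)$.

*Independent conditions.* Put $L=2^{\lceil n/k\rceil}$. Polynomials in $U$ of degree below $2L$ in each variable form a space of dimension $T=(2L)^k\le4^k2^n$. Their total degree is at most $d=2kL$.

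On this space, the values and first partial derivatives at the $2^n$ points $Z(y)$ are linearly independent functionals over $\mathbb K$. It suffices to check this at one value of $z$. Split the indices into $k$ groups of size at most $\lceil n/k\rceil$, and let the $z_t$ in group $i$ be $e_i,2e_i,4e_i,\dots$. The $Z(y)$ are then distinct and form a product grid with at most $L$ points per axis. Tensor-product Hermite interpolation gives the independence.

*Many small polynomials.* Put $G=2nkd$, and consider $f(U;z)=\sum_ac_a(z)U^a$ in the above space, with $c_a\in\mathbb Z[z]$ of degree at most $G$. Each $c_a$ has $\nu=\binom{G+nk}{nk}$ coefficients. The number of coefficients of $f(Z(y);z)$ is at most

$$\binom{G+d+nk}{nk}\le(1+d/G)^{nk}\,\nu\le\tfrac74\nu.$$

If the coefficients of $f$ are bounded by $B$, those of $f(Z(y);z)$ are bounded by $RB$, where $R=Tn^d$. Take $B=2^{4^{k+1}}(2R)^7$. Let $\mathcal U$ be the set of such $f$, with coefficients in $[-B,B]$, that vanish at every $Z(y)$.

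Group the polynomials with coefficients in $\{0,\dots,B\}$ by their values at the $Z(y)$, and subtract one member of the largest group from each member of that group. This shows

$$|\mathcal U|\ge(B+1)^{T\nu}\,(2RB+1)^{-\frac74 2^n\nu}.$$

Suppose that the $\mathbb K$-span of $\mathcal U$ had dimension at most $T-2^{n+1}$. Some set of that many coordinates $c_a$ would determine $f\in\mathcal U$, so $|\mathcal U|\le(2B+1)^{(T-2^{n+1})\nu}$. Using $2B+1\le2(B+1)$ and $2RB+1\le2R(B+1)$, the two bounds would imply

$$(B+1)^{2^n/4}\le2^T(2R)^{\frac742^n}.$$

This contradicts the choice of $B$. The span therefore has dimension greater than $T-2^{n+1}$.

*A separating polynomial.* Suppose that, at every $Z(y)$, the gradients in $U$ of the members of $\mathcal U$ failed to span $\mathbb K^k$. Then $\mathcal U$ would be annihilated by $2^n$ evaluations and $2^n$ directional derivatives. These are independent, which contradicts the dimension bound. So there are $y^0$ and $f_1,\dots,f_k\in\mathcal U$ whose Jacobian determinant at $Z(y^0)$ is a nonzero polynomial in $z$.

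We finish with the classical Bezoutian determinant. Since $f_i(Z(y^0);z)=0$, telescoping each monomial gives

$$f_i(U;z)=\sum_la_{il}(U;z)\,(U_l-Z_l(y^0)),\qquad a_{il}\in\mathbb Z[U,z].$$

Put $\Phi_{y^0}=\det(a_{il})$. At $U=Z(y^0)$, this is the Jacobian determinant. At any other $Z(y')$, the matrix annihilates the nonzero vector $Z(y')-Z(y^0)$, so the determinant vanishes.

Its total degree is at most $D^*=k(G+d)\le Cn2^{n/k}$. Since $\|a_{il}\|_1\le T\nu B\,dn^d$ and $\nu\le2^{G+nk}$, we have $\|\Phi_{y^0}\|_1\le e^{CD^*}$. For any other $y$, the substitution $z_t\mapsto y_ty_t^0z_t$ gives $\Phi_y$. □

### F. Proof of Lemma 6

*Rounding.* Put $\tau=n^{-3}$, and let $\bar x_t$ be the center of the cube of the $\tau$-grid containing $x_t$. Let $\bar P$ be the label law at the inputs $\bar x_t$. The statistics $W$ and $S$ still use the true inputs. Then $P_{\beta,\alpha}/\bar P=1+O(n^{-2})$. Replacing $P_{\beta,\alpha}$ by $\bar P$, or moving the parameters by $\tau$, changes (4) by $O(1)$ for unit $u$.

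By a union bound over a $\tau$-net of parameters, it suffices to treat one parameter value under $\bar P$, with failure probability smaller than every power of $n$. Below, $\mathrm E$ refers to $\bar P$. Put $\tilde y_t=y_t-\mathrm Ey_t$, $\sigma_t^2=\mathrm E\tilde y_t^2\ge c$, and

$$\mathcal T=\{y:\bar P(y)\le e^{-n(H_*-\eta)}\},\qquad\Omega=[-\tfrac\pi2,\tfrac\pi2]\times[-n^4,n^4]^k.$$

Except with probability $Ce^{-cn^{1/3}}$, the inputs satisfy the following.

1. The matrix $\sum_t\sigma_t^2(w_t,\zeta_t)(w_t,\zeta_t)^\top$ is within $n^{2/3}$ of $n\int r\,(w,\zeta)(w,\zeta)^\top\cosh^{-2}F\,dx$.
2. $\bar P(\mathcal T^c)\le e^{-cn}$.
3. $\sum_t\sin^2(\omega^\top\zeta_t)\ge cn\min(1,\|\omega\|^2)$ for all $\omega\in\Omega$.

The first follows from Hoeffding's inequality. The second follows from the same inequality for $-\log\bar P(y)$ under the joint law of inputs and labels, and then Markov's inequality. The third follows from the first when $\|\omega\|\le(k+1)^{-1/2}$. For the remaining $\omega$, the mean of each summand is at least

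$$c\Big(1-\cos2\omega_0\prod_{i\ge1}\frac{\sin2\omega_i}{2\omega_i}\Big)\ge c,$$

and we apply Hoeffding's inequality on a net of $\Omega$ with small constant mesh.

For a unit vector $u$, let $V$ be the residual of $u^\top W$ after affine regression on $S$. By property 1,

$$V=\sum_tv_t\tilde y_t,\qquad|v_t|\le C,\qquad\sum_t\sigma_t^2v_t\zeta_t=0,\qquad\mathrm EV^2=n\,u^\top Iu+O(n^{2/3}).$$

Affine functions of $S$ are cellwise polynomials. It remains to prove $\mathrm E(V-g)^2\ge\mathrm EV^2-O(n^{2/3})$ for every cellwise polynomial $g$.

*Smoothing.* Put $s=e^{-n(H_*-2\eta)/k}$, so that $Ds\le e^{-\eta n/k}$. Obtain $S'$ from $S$ by adding to $Z$ an independent uniform vector on $[-s,s]^k$. For a function $f$ of $y$, let $a_f$ be the density on $(n+2\mathbb Z)\times\mathbb R^k$ of the signed measure $\mathrm E[f;\ y\in\mathcal T,\ S'\in\cdot\,]$. We show that, except with probability $e^{-cn}$, for all $u$,

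$$\|a_1\|_{L^2}\le C,\qquad\|a_V\|_{L^2}\le Cn^{-(k+1)/4}. \tag{9}$$

The Fourier transform of $a_f$, on $[-\frac\pi2,\frac\pi2]\times\mathbb R^k$, is $\varphi_f\chi$. Here $\varphi_f(\omega)=\mathrm E[fe^{i\omega^\top S};\mathcal T]$, and the transform $\chi$ of the uniform density satisfies $|\chi|\le1$ and $\int_{\mathbb R^k}|\chi|^2=(\pi/s)^k$.

Outside $\Omega$, we use the second-moment argument of the leftover hash lemma [19]. Given the rounded inputs, the $\zeta_t$ are independent. Integration by parts bounds the conditional mean of $e^{\pm2i\omega^\top\zeta_t}$ by $C/(\tau n^4)=C/n$ in absolute value. For $f\in\{1,\tilde y_1,\dots,\tilde y_n\}$, the conditional mean of $|\varphi_f|^2$ is thus at most

$$4\sum_{y,y'\in\mathcal T}\bar P(y)\bar P(y')\,(C/n)^{\#\{t:\,y_t\ne y_t'\}}\le4e^{-n(H_*-\eta)}(1+C/n)^n.$$

The integral of $|\varphi_f\chi|^2$ outside $\Omega$ therefore has mean at most $Ce^{-\eta n}$. By Markov's inequality, it is exponentially small for all these $f$, except with probability $e^{-cn}$. By linearity, the same holds for every $V$.

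Inside $\Omega$, which has polynomial volume, property 2 lets us drop the restriction to $\mathcal T$ at an exponentially small cost. Put $\vartheta_t=\omega^\top\zeta_t$ and $\phi_t=\mathrm Ee^{i\vartheta_t\tilde y_t}$. Then $|\phi_t|^2=1-\sigma_t^2\sin^2\vartheta_t$. By property 3, the product of the $|\phi_t|$, with at most one factor omitted, is at most $Ce^{-cn\min(1,\|\omega\|^2)}$. For $\|\omega\|\le(k+1)^{-1/2}$,

$$\mathrm E[\tilde y_te^{i\vartheta_t\tilde y_t}]/\phi_t=i\sigma_t^2\vartheta_t+O(\vartheta_t^2).$$

The linear terms cancel when summed against $v_t$, so $|\mathrm EVe^{i\omega^\top S}|\le Cn\|\omega\|^2e^{-cn\|\omega\|^2}$. On the rest of $\Omega$, this expectation is at most $Cne^{-cn}$ in absolute value. Plancherel's identity now gives (9).

Put $L=\sqrt n\log n$. By Hoeffding's inequality, $|V|$ and $\|S-\mathrm ES\|$ exceed $L$ with probability at most $Ce^{-c\log^2n}$. The Cauchy–Schwarz inequality on a ball of radius $2L$ gives

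$$\|a_V\|_{L^1}\le C(\log n)^{(k+1)/2}. \tag{10}$$

*Removing the smoothing.* Extend $g$ to $(n+2\mathbb Z)\times\mathbb R^k$ by its polynomial on each cube, and by zero on empty cubes. Let $\bar g$ be $g$ clipped to $[-L,L]$. Clipping does not increase $|V-g|$ when $|V|\le L$, so

$$\mathrm E(V-g)^2\ge\mathrm EV^2-2\,\mathrm E[V\bar g(S)]-o(1).$$

If $|\bar g(S)-\bar g(S')|>1$, the segment from $S$ to $S'$ meets a face of the grid, or a level set of a nonconstant piece of $g$ at an integer level in $[-L,L]$. Only polynomially many faces and level sets are involved.

By Wongkew's theorem [20], when $Ds\le1$, the points within distance $\sqrt k\,s$ of the zeros in a unit cube of a nonzero polynomial of degree at most $D$ have volume at most $C_kDs$. Hence, on the event above, $S'$ lies in a set of measure at most $e^{-cn}$ that depends only on $g$. By (9), Cauchy–Schwarz and property 2, the event has probability at most $e^{-cn}$. With (10),

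$$\mathrm E[V\bar g(S)]\le\mathrm E|V|+L\|a_V\|_{L^1}+o(1)=O(n^{2/3}).\qquad\square$$

### G. Proofs of Theorems 7 and 8

*Lower bound in Theorem 7.* Almost surely, the $Z(y)$ are distinct. Interpolate $W^{(1)}$ on each slice by Lagrange's formula in $Z$, and join the slices by Lagrange's formula in $N$. The degree depends only on $n$, and $\Lambda_X\le C\sum_y1/f_y$.

By Lemma 4, Proposition 3(b) applies with $\theta=\theta_n$ and $B=C$, or with $B=C\log J$ if $n=3$. Finally, $1/(2+\theta_n)=(M-1)/(2M+n-3)$.

*Lower bound in Theorem 8.* Let $\Delta_y(z)=\Phi_y(Z(y);z)$, a nonzero integer polynomial of degree at most $D^*$. By Pólya's theorem [21], a monic polynomial of degree $a\ge1$ has absolute value below $\eta^a$ on a subset of $\mathbb R$ of length at most $4\eta$. Apply this to $\Delta_y$ in its last variable, then to the leading coefficient in the preceding variable, and so on. The process ends with a nonzero integer, and all conditional densities are bounded. Thus, for $0<\eta\le1$,

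$$\Pr(|\Delta_y|<\eta^{D^*})\le Cn\eta.$$

The polynomial $g_X=\sum_yW^{(1)}(y)\,\Phi_y(Z;z)/\Delta_y(z)$ interpolates $W^{(1)}$. Except with probability $C2^nn\eta$, it has $\Lambda_X\le(e^{Cn}/\eta)^{D^*}$. Hence $\Pr(\Lambda_X>t)\le e^{Cn}t^{-1/D^*}$, and Proposition 3(b) gives

$$\sqrt J\,\mathcal E(J,n)\ge e^{-Cn}J^{1/(4D^*+2)}.$$

Since $D^*\le Cn2^{n/k}$, this is the lower bound in (7).

*Upper bounds.* Take $D=M-1$ for Theorem 7 and $D=\lceil M^{1/k}/n\rceil$ for Theorem 8. With a large constant $C_2$, put

$$h=e^{-C_2n}J^{-1/(2D+k(n-1))},\qquad\varrho=\frac D{2D+k(n-1)}.$$

Note that $\varrho\ge c$. Keep the tasks with $\max_t\|z_t-z_1\|_\infty\le h$, and use the slices as cells. We may take $\rho=2nh$. Then $\mu\le nJ^{-\varrho}$, and with probability tending to one,

$$|\mathcal J|\ge e^{-Cn}Jh^{k(n-1)}\ge e^{-Cn^2}J^{2\varrho}.$$

Let $\mathcal P\subset\mathbb R^M$ be the space of polynomials in $Z$ of degree less than $D$, restricted to the central slice. Put $\Theta=\sum_t\operatorname{dist}^2(y_t,\mathcal P)$, with Euclidean distance. Every label vector has probability at least $e^{-Cn}$, so

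$$u^\top\Gamma_ju\ge e^{-Cn}\operatorname{dist}^2(u^\top W,\mathcal P). \tag{11}$$

The right side does not involve the parameters. Given the $z_t$, the $w_t$ are independent with covariances at least $c\,\mathrm{Id}$. The squared distance in (11) thus has conditional mean at least $c\|u\|^2\Theta$. We now bound $\Theta$ from below.

For Theorem 8, suppose that each $y_t$ were within $1/(2nM)$ of some $g_t\in\mathcal P$. For each point of the central slice, multiply $(1+g_t)/2$ over its positive coordinates. The product is within $1/(2M)$ of the indicator of that point in the maximum norm. These $M$ products are therefore linearly independent. However, their degree is at most $n(D-1)/2$, and such polynomials span fewer than $M$ dimensions. This is clear for $D=1$. For $D\ge2$, we have $M^{1/k}>2$, and hence $n(D-1)/2+1<M^{1/k}$. We conclude that $\Theta\ge(2nM)^{-2}$ for all inputs.

For Theorem 7, the orthogonal complement of $\mathcal P$ is almost surely spanned by

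$$d(y)=\prod_{y'\ne y}(Z(y)-Z(y'))^{-1},$$

with the product taken over the central slice. Choose $y^1,y^2$ in that slice with disjoint sets of positive entries. No other pair in the slice has a difference parallel to $y^1-y^2$. Near a generic point of the hyperplane $Z(y^1)=Z(y^2)$, therefore,

$$\sum_yd(y)\,y=\frac{a\,(y^1-y^2)}{Z(y^1)-Z(y^2)}+O(1),$$

with $a$ bounded away from zero. This rational function of $z$ is not identically zero, so $\Theta>0$ almost everywhere. Moreover, $\Theta$ depends only on the ratios $(z_t-z_1)/h$. For a retained task, their density is bounded below on $[-1,1]^{n-1}$. The mean of $\Theta$ is thus at least a positive constant depending on $n$.

In both cases, Chebyshev's inequality for the quadratic forms in (11) gives $\Gamma\succeq\gamma|\mathcal J|\,\mathrm{Id}$ uniformly, where $\gamma=e^{-Cn}$ does not depend on $C_2$. For large $C_2$,

$$\rho n^2/\gamma\le e^{-n}J^{-1/(2D+k(n-1))},$$

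which tends to zero whether $n$ is bounded or not. Proposition 2 gives $\mathcal E(J,n)\le e^{Cn^2}J^{-\varrho}$. For Theorem 7, $\varrho$ is the exponent in (6). For Theorem 8, $M\ge2^n/(n+1)$ gives $\frac12-\varrho\le kn/(4D)\le Cn^32^{-n/k}$. □

### H. Proof of Theorem 9

(a) By monotonicity, assume $n=\lfloor(1-\varepsilon)n^*\rfloor$. Fix a small $\eta>0$ and an interior point with $H(\beta_0,\alpha_0)\le H_*+\eta$. We use $\bar P$ and $\tau$ from Appendix F and argue as in random binning [22]. Put

$$\mathcal T=\{y:\bar P(y)\ge e^{-n(H_*+2\eta)}\},\qquad s=e^{-n(H_*+3\eta)/k}.$$

The set $\mathcal T$ depends only on the rounded inputs and has at most $e^{n(H_*+2\eta)}$ elements. Hoeffding's inequality gives $\mathrm E_X\bar P(\mathcal T^c)\le e^{-cn}$. Given the rounded inputs, distinct $y,y'$ satisfy $\|Z(y)-Z(y')\|\le s$ with probability at most $C(s/\tau)^k$.

Let $\mathcal T_0$ consist of the $y\in\mathcal T$ having no such neighbor in $\mathcal T$. A union bound and $P_0/\bar P\le C$ give

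$$\mathrm E_XP_0(\mathcal T_0^c)\le Ce^{-cn}+C\tau^{-k}e^{-\eta n}.$$

On $\mathcal T_0$, the map $Z(y)\mapsto W^{(1)}(y)$ is $(2n/s)$-Lipschitz. Extend it to $\mathbb R^k$ with the same constant, and clip it to $[-n,n]$. By Jackson's theorem [23], an $L$-Lipschitz function on $[-n,n]^k$ is within $C_kLn/D$ of a polynomial of degree at most $D$. Taking $D=\lceil e^{\eta n}/s\rceil$, we obtain $g_X$ with

$$\mathrm E_X\mathrm E_0(W^{(1)}-g_X)^2\le e^{-c_2n}$$

for large $n$ and some $c_2>0$.

Since $|g_X|\le2n$ on $[-1,1]^k$, expansion in Chebyshev polynomials gives $\|g_X\|_1\le2nC^D$. For small $\eta$, we have $D\le(\log J)^{1-\varepsilon/2}$, so $\Lambda_X\le J^{o(1)}$. Condition (5) thus holds with $\delta=J^{-1/2}e^{c_2n/3}$, which proves (a).

(b) Put $n_0=\lceil(1+\varepsilon/2)k\log\log(nJ)/H_*\rceil$. For large $J$ we have $n\ge n_0$. Cut each task into $\lfloor n/n_0\rfloor$ blocks of a common size between $n_0$ and $2n_0$, discarding a vanishing fraction of the examples. Treat the blocks as separate tasks. Their number $J'\le nJ$ satisfies $\log\log J'\sim\log\log(nJ)$, and $\mathcal I$ changes by a factor $1+o(1)$. We may therefore assume

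$$(1+\varepsilon/2)n^*\le n\le C\log\log J.$$

Keep all tasks after the first $J_0$. Use the cells of Lemma 6, with $\rho=n^{-2}$ and $D=\lceil\log J\rceil$. The lemma applies for small $\eta$. With probability tending to one, it fails for a fraction of at most $2n^{-2}$ of the tasks, and each of those has $\|\Gamma_j\|\le Cn^2$. Hence $\Gamma=\mathcal I+o(nJ)$ uniformly, while $\mathcal I\succeq cnJ\,\mathrm{Id}$.

Proposition 2 applies with $\gamma=cn$ and $\mu\le1/J$. Its bias term is $o_P((nJ)^{-1/2})$, which proves (b). □

## References

1. Takenouchi, T.; Komori, O.; Eguchi, S. Binary classification with a pseudo exponential model and its application for multi-task learning. *Entropy* **2015**, *17*, 5673–5694.
2. Duan, Y.; Wang, K. Adaptive and robust multi-task learning. arXiv:2202.05250.
3. Cai, T.; Chakraborty, A.; Kpotufe, S. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
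4. Neyman, J.; Scott, E.L. Consistent estimates based on partially consistent observations. *Econometrica* **1948**, *16*, 1–32.
5. Rasch, G. *Probabilistic Models for Some Intelligence and Attainment Tests*; Danish Institute for Educational Research: Copenhagen, Denmark, 1960.
6. Chamberlain, G. Analysis of covariance with qualitative data. *Rev. Econ. Stud.* **1980**, *47*, 225–238.
7. Dano, K.; Honoré, B.E.; Weidner, M. Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.
8. Honoré, B.E.; Kyriazidou, E. Panel data discrete choice models with lagged dependent variables. *Econometrica* **2000**, *68*, 839–874.
9. Hahn, J.; Newey, W. Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **2004**, *72*, 1295–1319.
10. Dhaene, G.; Weidner, M. Approximate functional differencing. arXiv:2301.13736.
11. Beyhum, J.; Dhaene, G.; Pakel, C.; Weidner, M. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
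12. Bonhomme, S.; Jochmans, K.; Weidner, M. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
13. Waterman, R.P.; Lindsay, B.G. Projected score methods for approximating conditional scores. *Biometrika* **1996**, *83*, 1–13.
14. Bonhomme, S. Functional differencing. *Econometrica* **2012**, *80*, 1337–1385.
15. Chamberlain, G. Binary response models for panel data: Identification and information. *Econometrica* **2010**, *78*, 159–168.
16. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
17. Mustață, M. Multiplier ideals of hyperplane arrangements. *Trans. Am. Math. Soc.* **2006**, *358*, 5015–5023.
18. Siegel, C.L. Über einige Anwendungen diophantischer Approximationen. *Abh. Preuss. Akad. Wiss. Phys.-Math. Kl.* **1929**, No. 1.
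19. Impagliazzo, R.; Levin, L.A.; Luby, M. Pseudo-random generation from one-way functions. In Proceedings of the 21st ACM Symposium on Theory of Computing, 1989; pp. 12–24.
20. Wongkew, R. Volumes of tubular neighbourhoods of real algebraic varieties. *Pac. J. Math.* **1993**, *159*, 177–184.
21. Aigner, M.; Ziegler, G.M. A theorem of Pólya on polynomials. In *Proofs from THE BOOK*, 6th ed.; Springer: Berlin, Germany, 2018.
22. Cover, T.M. A proof of the data compression theorem of Slepian and Wolf for ergodic sources. *IEEE Trans. Inf. Theory* **1975**, *21*, 226–228.
23. Timan, A.F. *Theory of Approximation of Functions of a Real Variable*; Pergamon: Oxford, UK, 1963.
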